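# A Stein Discrepancy from a Single Network for Sparse Exponential Random Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph kernel Stein statistic (gKSS) assesses an exponential random graph model (ERGM) from one network, but it has not been known what a small value says about that network. We answer this question for sparse ERGMs with bounded degrees, arbitrary connected subgraph statistics and arbitrary coefficients. The class includes geometrically weighted shared partner models with non-vanishing clustering. For a neighbourhood kernel, gKSS tends to zero along a sequence of graphs if and only if their neighbourhood distributions approach the solutions of an explicit finite system of equations. The numbers of isolated vertices, edges and triangles then select the solutions that describe the model, and they also estimate its log normalising constant. This gives a test which uses no simulation, has finite-sample level for composite null hypotheses, and detects every misspecified effect of extensive order at the optimal rate $n^{-1/2}$. No mixing or uniqueness condition is imposed.

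## 1 INTRODUCTION

Network data usually consist of one graph, and the models fitted to them usually have an intractable normalising constant. Both difficulties arise for exponential random graph models (ERGMs). Xu and Reinert (2021) met them with the graph kernel Stein statistic (gKSS), which applies a Stein operator to the unit ball of a reproducing kernel Hilbert space (RKHS) at the observed graph.

For independent observations, kernel Stein tests are consistent because their statistics estimate a discrepancy (Chwialkowski et al., 2016; Liu et al., 2016). With suitable kernels and targets, a small discrepancy forces the sample to be close to the model (Gorham and Mackey, 2017). No counterpart has been available for one network. Xu and Reinert deliberately do not call gKSS a discrepancy, and Fatima and Reinert (2025) make the same reservation. Xu and Reinert also ask how the kernel affects the test, and whether simulation from the null model can be avoided.

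Their theory concerns the null distribution for dense ERGMs that are close to Bernoulli graphs. Since then, Weckbecker et al. (2022) have compared kernels empirically, and Deb (2025) has proved pivotal limit theorems for conditionally centred sums in dense ERGMs beyond the subcritical region. Barbour et al. (2026) survey the area. These results do not describe the networks that a Stein test accepts.

We study this question for sparse networks, which are the usual case in applications. Less is known about sparse ERGMs. Bordenave and Caputo (2015) prove large deviations for neighbourhoods in locally tree-like graphs, and Mukherjee (2020) treats degree statistics. Chakraborty et al. (2024) obtain linearly many triangles by rewarding the vertices that lie in a triangle. The preprint arXiv:2612.21916 studies a sparse edge–two-star–triangle model. To our knowledge, the local limit of a sparse ERGM with both clustering and general interactions has not been identified.

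Our results are as follows.

* **gKSS is a discrepancy.** A deterministic inequality bounds the distance from any graph to the solution set of a cavity equation by a power of its gKSS, and a converse holds (Theorem 1).
* **The model is solved at all coefficients.** It concentrates on the solutions that maximise an elementary functional, and one network estimates the log normalising constant (Theorem 2).
* **Simulation is unnecessary.** An explicit threshold gives a valid composite test with omnibus power and the optimal parametric rate (Theorem 3).
* **Scalar graph kernels suffice for tree-like null models** (Theorem 4).

Several ideas are borrowed. The identities in Lemma A.3 are graph versions of the formula of Nguyen and Zessin (1979), which Yang et al. (2019) use to test point processes. Graphs built from edges and triangles appear in Newman (2009). The cavity equation and the functional in Theorem 2 are of Bethe type (Mézard and Montanari, 2009), and the enumeration in Lemma A.4 adapts that of Bordenave and Caputo. Theorem 4 uses the free energy method of Holley (1971), which Shriver (2023) carried over to trees through finite approximations.

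Section 2 describes the models. Section 3 defines the statistic and the cavity equation. Section 4 gives the test and the theorems, Section 5 contains examples, and Section 6 lists what remains open. All proofs are in the Supplementary Material.

## 2 BACKGROUND

### 2.1 Sparse Exponential Random Graph Models

Fix $D\ge2$. Let $\Omega_n$ be the set of simple graphs on $[n]$ with maximum degree at most $D$, and put $N=\binom n2$. For $x\in\Omega_n$ and a pair $s$ of vertices, $x_s$ is the edge indicator and $j_s$ is the number of common neighbours of the two vertices. An edge with $j_s=0$ is called *free*. We write $|x|$ for the number of edges and use $0^0=1$.

The geometrically weighted edgewise shared partner statistic (Snijders et al., 2006; Hunter, 2007) is
$$\mathrm{GW}(x)=\sum_{s:\,x_s=1}\ \sum_{i=0}^{j_s-1}\theta^{i}.$$

**Definition 1.** Let $\tau\in\{0,1\}$, $\theta\in[0,2/5)$ and $\beta\in\mathbb R^k$. Let $H_1,\dots,H_k$ be non-isomorphic connected graphs, each with at least one edge and maximum degree at most $D$. Let $t_l(x)$ count the subgraphs of $x$ isomorphic to $H_l$. The *sparse ERGM* on $\Omega_n$ is
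$$q(x)=\frac{n^{-\rho(x)}e^{U(x)}}{Z_n},\qquad \rho(x)=|x|-\frac{\tau}{3}\mathrm{GW}(x),\qquad U(x)=\sum_{l=1}^k\beta_lt_l(x).$$

For $\tau=0$ this is an ERGM with the size offset of Krivitsky et al. (2011). For $\tau=1$ the coefficient of GW has the offset $\frac13\log n$, which produces of order $n$ triangles. The usual decay parameter is $-\log(1-\theta)$, so all decays below $\log(5/3)\approx0.51$ are covered. Section 5 explains the restrictions on $\theta$ and on the degrees.

Call a cycle *forbidden* if $\tau=0$, or if it has length at least four. A *cactus* is a connected graph, possibly infinite, with maximum degree at most $D$ and no forbidden cycle. Thus cacti are trees when $\tau=0$. We fix an integer $L\ge2$ such that every $H_l$ has at most $L$ vertices, and set
$$\kappa=1\quad(\tau=0),\qquad \kappa=\tfrac13\min(1-\theta,\,2-5\theta)\quad(\tau=1).$$

### 2.2 Neighbourhood Distributions

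Let $[x,v]_h$ be the isomorphism class of the rooted subgraph induced on the vertices within distance $h$ of $v$. A function is *local* if it depends only on such a ball, for some $h$. Let $\mu_x$ be the law of $x$ rooted at a uniform vertex.

For laws $\mu,\nu$ on rooted graphs, $\mu_h$ is the law of the $h$-ball and $d_h(\mu,\nu)$ is the total variation distance between $\mu_h$ and $\nu_h$. The metric $d=\sum_{h\ge1}2^{-h}d_h$ gives Benjamini–Schramm convergence, and the space of laws with degrees at most $D$ is compact.

By inclusion–exclusion, every sum $\sum_vf(x,v)$ with $f$ local is a finite linear combination of $n$ and of connected subgraph counts, and conversely (Lovász, 2012). Hence $U$ may contain any local statistic, such as geometrically weighted degrees.

### 2.3 The ERGM Stein Operator

Let $x^{(s,1)}$ and $x^{(s,0)}$ be $x$ with $s$ present and absent, and put $\Delta_sf=f(x^{(s,1)})-f(x^{(s,0)})$. The conditional probability of an edge at $s$ is
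$$q_s(x)=\frac{n^{-a_s}\lambda_s}{1+n^{-a_s}\lambda_s},\qquad a_s=\Delta_s\rho,\qquad \lambda_s=e^{\Delta_sU}\,\mathbf 1\{x^{(s,1)}\in\Omega_n\}.$$
Let $\bar\lambda\ge1$ bound $e^{|\Delta_sU|}$ over all $n$ and all admissible $x,s$. The components of the Stein operator of Reinert and Ross (2019) are
$$\mathcal T^{(s)}f(x)=(q_s(x)-x_s)\,\Delta_sf(x).$$

## 3 KERNEL STEIN STATISTICS from NEIGHBOURHOODS

**The Statistic.** Let $[x,s]_h$ be the isomorphism class of the graph induced by $x^{(s,0)}$ on the vertices within distance $h$ of $s$, with the pair $s$ marked. It does not depend on $x_s$, and it determines $q_s$ when $h\ge L$. With $\omega_h=(2D)^{-h}$, define
$$K\big((x,s),(y,t)\big)=x_s\,y_t\sum_{h\ge1}\omega_h\mathbf 1\{[x,s]_h=[y,t]_h\}.$$
This kernel has the product form of the vector-valued kernels of Xu and Reinert (2021). As in the continuous Stein discrepancy, each coordinate has its own test function. We rescale gKSS to
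$$\mathsf S(x)=\frac Nn\,\sup_{\|f\|_{\mathcal H}\le1}\Big|\frac1N\sum_s\mathcal T^{(s)}f(\cdot,s)(x)\Big|,$$
where $\mathcal H$ is the RKHS of $K$. For a local function $g$ of a pair, meaning a function of some $[x,s]_h$, let
$$\mathsf r(x;g)=\frac1n\sum_s(x_s-q_s(x))\,g(x,s).$$
The reproducing property gives
$$\mathsf S(x)^2=\sum_{h\ge1}\omega_h\sum_{\sigma}\mathsf r(x;\mathbf 1_\sigma)^2,\tag{1}$$
where $\sigma$ runs over the possible values of $[x,s]_h$.

**The Cavity Equation.** Take disjoint rooted graphs $G_1,\dots,G_{i+2j}$. Form $J_{ij}$ by joining a new root to all the old roots, and joining the last $2j$ old roots to each other in consecutive pairs. The new root lies in $i$ free edges and $j$ triangles. Put
$$W_{ij}=\exp\Big(\sum_l\beta_l\,\#\{\text{copies of }H_l\text{ that use a new edge}\}\Big)$$
if $J_{ij}$ respects the degree bound, and $W_{ij}=0$ otherwise.

Let $z(\mu)$ be the probability under $\mu$ that the root is isolated, and define
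$$(\mathcal R\mu)(f)=z(\mu)\sum_{i+2j\le D}\frac{\tau^j}{i!\,j!\,2^j}\int f(J_{ij})\,W_{ij}\;d\mu^{\otimes(i+2j)}.\tag{2}$$
Let $\mathcal M$ be the set of probability laws with $\mu=\mathcal R\mu$. By induction on the radius, these laws are carried by cacti.

The equation is finite-dimensional. For $h\ge L$, the marginal $(\mathcal R\mu)_{h+1}$ is a polynomial function of $\mu_h$. Therefore $m=\mu_L$ solves the closed polynomial system
$$m=(\mathcal Rm)_L.\tag{3}$$
Conversely, if a probability vector $m$ solves (3), the recursion $\mu_L=m$, $\mu_{h+1}=(\mathcal R\mu_h)_{h+1}$ gives consistent marginals. So $m$ extends to exactly one element of $\mathcal M$.

## 4 GOODNESS-OF-FIT TEST without SIMULATION

### 4.1 The Testing Procedure

The threshold comes from the following bound.

**Proposition 1.** *For every $n$ and $\beta$, if $X\sim q$ then $\mathbb E\,\mathsf S(X)^2\le C_0/n$, where $C_0=2(D^2+\bar\lambda)D^{L+2}$.*

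The null hypothesis is $\beta\in\Theta$, for a compact set $\Theta$ which may be a single point. We choose $\bar\lambda$ uniformly over $\Theta$ and show the dependence on $\beta$ by a subscript.

> **Algorithm 1: Kernel Stein test for a sparse ERGM**
>
> **Input:** network $x$, parameter set $\Theta$, level $\alpha$.
> 1. If $x\notin\Omega_n$, reject.
> 2. Find a minimiser $\hat\beta$ of $\mathsf S_\beta(x)$ over $\Theta$.
> 3. Reject if $n\,\mathsf S_{\hat\beta}(x)^2>C_0/\alpha$.

Here $\hat\beta$ is a minimum Stein discrepancy estimator in the sense of Barp et al. (2019). For given $\beta$, each depth in (1) takes $O(n)$ operations, because distant pairs can be grouped by the types of their two balls.

### 4.2 Theoretical Properties of gKSS

The first theorem makes no assumption on how the network was generated.

**Theorem 1.** *The set $\mathcal M$ is non-empty and compact. There are $\gamma\in(0,1]$ and constants $C_h$ such that, for all $n$, all $h$ and all $x\in\Omega_n$,*
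$$d_h(\mu_x,\mathcal M)\le C_h\big(\mathsf S(x)+n^{-\kappa}\big)^{\gamma}.$$
*Moreover, for every sequence $x_n\in\Omega_n$,*
$$\mathsf S(x_n)\to0\quad\Longleftrightarrow\quad d(\mu_{x_n},\mathcal M)\to0 .$$

If (3) has one solution, Proposition 1 and Theorem 1 show that it is the local limit of the model. Then gKSS tends to zero exactly on the sequences with that limit.

In general there may be several solutions. To choose among them, let $\bar\rho$ be the continuous linear functional with $\bar\rho(\mu_x)=\rho(x)/n$, obtained by sharing each edge's contribution to $\rho$ equally between its ends. For a law on cacti, $\bar\rho$ is the number of edges minus the number of triangles, per vertex. Define
$$\Psi(\mu)=-\log z(\mu)-\bar\rho(\mu),\qquad \psi=\max_{\mathcal M}\Psi,\qquad \mathcal M^*=\{\mu\in\mathcal M:\Psi(\mu)=\psi\}.$$
Taking $f=1$ in (2) shows that $z$ is bounded below on $\mathcal M$, so the maximum exists.

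**Theorem 2.** *Let $X\sim q$.*

1. *We have $n^{-1}\log Z_n\to\psi$, and $d(\mu_X,\mathcal M^*)\to0$ in probability.*
2. *In particular, if $\mathrm{iso}(X)$ is the number of isolated vertices, then*
$$\log Z_n=n\log\frac{n}{\mathrm{iso}(X)}-\rho(X)+o_P(n).$$
3. *Fix $R\ge1$ and let $U(x)=\sum_v\phi([x,v]_R)$, where $\phi$ vanishes on the isolated root. For Lebesgue almost every $\phi$, the set $\mathcal M^*$ is a single law.*

For $\tau=0$, a variational formula for $\lim n^{-1}\log Z_n$ also follows from Bordenave and Caputo (2015).

Let $|\beta|_*$ be the Euclidean norm of those coordinates of $\beta$ for which $H_l$ is a cactus. By Theorem 2 and (2), these are exactly the motifs with of order $n$ copies. The others have $o_P(n)$ copies.

**Theorem 3.** *Algorithm 1 has the following properties.*

1. *Its type 1 error is at most $\alpha$, for every $n$ and every $\beta\in\Theta$.*
2. *For each $\delta>0$ and all large $n$, it rejects every $x$ with $d\big(\mu_x,\bigcup_{\beta\in\Theta}\mathcal M_\beta\big)\ge\delta$.*
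3. *Let $X\sim q_{\beta_n}$ with $\beta_n$ bounded. If $\sqrt n\,\inf_{\beta\in\Theta}|\beta_n-\beta|_*\to\infty$, the test rejects with probability tending to one. If $\beta_n\in\Theta$, then $|\hat\beta-\beta_n|_*=O_P(n^{-1/2})$.*
4. *No test improves this rate uniformly. For every open ball of parameters and every $l$ there is $C$ such that, for each $\delta>0$ and large $n$, the ball contains two points that differ by $\delta n^{-1/2}$ in coordinate $l$ and whose models are within $C\delta$ in total variation.*
5. *Let $\Theta=\{\beta\}$ and $\delta>0$. There is $\eta>0$ such that the test which also rejects when $\Psi(\mu_x)<\psi-\eta$ has asymptotic level at most $\alpha$ and, for large $n$, rejects every $x$ with $d(\mu_x,\mathcal M^*)\ge\delta$.*

Part 3 covers omitted motifs of any fixed size. They can be appended to the list, with coefficient zero on $\Theta$, while the statistic and its threshold are kept unchanged. Part 3 holds at phase transitions too, and does not need the extra check in part 5. When $\mathcal M^*$ is one law, part 5 gives consistency against all networks whose local structure stays away from that of the model.

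### 4.3 Kernel Choices

The basic definition of Xu and Reinert uses one test function $f(x)$ for all pairs. Consider the scalar kernel
$$K^\circ(x,y)=\sum_{h\ge1}\omega_h^2\,\#\{(u,v):[x,u]_h=[y,v]_h\},$$
and let $\mathsf S^\circ(x)=n^{-1}\sup_{\|f\|\le1}|\sum_s\mathcal T^{(s)}f(x)|$, with the supremum over its RKHS.

The statistic $\mathsf S$ compares each transition of the Glauber dynamics with its reverse. In contrast, $\mathsf S^\circ$ only measures the net drift of neighbourhood frequencies, so errors could cancel. For tree-like null models they cannot.

**Theorem 4.** *Let $\tau=0$. For every $\beta$ and every sequence $x_n\in\Omega_n$, we have $\mathsf S^\circ(x_n)\to0$ if and only if $d(\mu_{x_n},\mathcal M)\to0$.*

In particular $\mathsf S^\circ\to0$ in probability under the null model. The Monte Carlo test of Xu and Reinert, run with $K^\circ$ and all $N$ pairs, is therefore consistent against every sequence that stays away from $\mathcal M$.

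## 5 EXAMPLES

**Edges, degrees and shared partners.** Suppose that $e^{U(x)}=b^{\mathrm{GW}(x)/3}\prod_vw_{\deg v}$, with $w_0=1$, $w_1,\dots,w_D>0$ and $w_i=0$ for $i>D$. On cacti, $W_{ij}$ depends only on the degrees of the old roots, so (2) closes at radius one. Put
$$f(\xi,\zeta)=\sum_{i,j}w_{i+2j}\frac{\xi^i\zeta^j}{i!\,j!}.$$
Substitute $\xi=\mu(w_{\deg+1}/w_{\deg})$ and $\zeta=\frac{\tau b}2\,\mu(w_{\deg+2}/w_{\deg})^2$. Then $z=1/f$, and $\mathcal M$ corresponds to the non-negative solutions of
$$\xi=\partial_\xi\log f,\qquad \zeta=\frac{\tau b}{2}(\partial_\zeta\log f)^2 .$$
At a solution, $\Psi=\log f-\frac12\xi^2-\frac23\zeta\,\partial_\zeta\log f$. This widely used specification thus reduces to two scalar equations.

**The check on $\Psi$ can be necessary.** Take $\tau=0$, $D=3$ and $f(\xi,0)=1+(\xi+\xi^2)/100+\xi^3$. The function $\partial_\xi f-\xi f$ changes sign on each of $(0,0.1)$, $(0.1,1)$ and $(1,2)$. A root in the first interval has $\Psi<0.003$. On the other hand $\psi=\max_{\xi\ge0}(\log f-\xi^2/2)>0.2$. Lemma A.4, applied with increasing $L$, gives graphs converging to that first solution. Their gKSS tends to zero although they do not resemble the model.

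**The bound $2/5$ cannot be raised.** Take $\tau=1$, $D=3$ and $\theta>2/5$, and let $x_n$ be a disjoint union of copies of $K_4$. Every edge has $a_s=(2-5\theta)/3<0$, and every non-edge has $q_s=0$. Hence $\mathsf S(x_n)\to0$, although $K_4$ is not a cactus.

**Some restriction on degrees is needed.** Take $\tau=1$ and $U=0$, and drop the degree bound. The graphs in which a given vertex is adjacent to all others have total weight at least $n^{-n}(1+n^{-2/3})^{\binom{n-1}2}$, which exceeds $e^{cn^{4/3}}$ for large $n$. The graphs with $O(n)$ edges have total weight $e^{O(n\log n)}$. The unrestricted model is therefore not sparse.

## 6 CONCLUSIONS AND DIRECTIONS FOR FURTHER WORK

In a sparse ERGM, the Stein identities evaluated at one network determine its whole local structure, up to a choice among the solutions of (3). A single further statistic identifies the dominant solutions.

Three limitations remain. First, the threshold in Algorithm 1 has the right order but a conservative constant. For a simple null it can be replaced by a Monte Carlo quantile, which is $O_P(n^{-1/2})$ by Proposition 1. Second, we have not proved Theorem 4 for $\tau=1$. There an edge that closes a triangle carries information about older edges, and Step 3 of the proof fails. Third, degree bounds that grow with $n$ are not covered.

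## References

A. D. Barbour, A. Fischer and G. Reinert (2026). Stein's method in network analysis. arXiv:2606.03442.

A. Barp, F.-X. Briol, A. Duncan, M. Girolami and L. Mackey (2019). Minimum Stein discrepancy estimators. *NeurIPS*.

J. Bochnak, M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

C. Bordenave and P. Caputo (2015). Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields* 163.

S. Chakraborty, R. van der Hofstad and F. den Hollander (2024). Tame sparse exponential random graphs. arXiv preprint.

S. Chatterjee (2007). Estimation in spin glasses: a first step. *Ann. Statist.* 35.

K. Chwialkowski, H. Strathmann and A. Gretton (2016). A kernel test of goodness of fit. *ICML*.

N. Deb (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

A. Fatima and G. Reinert (2025). A pure hypothesis test for inhomogeneous random graph models based on a kernelised Stein discrepancy. arXiv:2505.21580.

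J. Gorham and L. Mackey (2017). Measuring sample quality with kernels. *ICML*.

R. Holley (1971). Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.* 23.

D. R. Hunter (2007). Curved exponential family models for social networks. *Social Networks* 29.

P. N. Krivitsky, M. S. Handcock and M. Morris (2011). Adjusting for network size and composition effects in exponential-family random graph models. *Stat. Methodol.* 8.

Q. Liu, J. Lee and M. Jordan (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.

L. Lovász (2012). *Large Networks and Graph Limits*. AMS.

M. Mézard and A. Montanari (2009). *Information, Physics, and Computation*. Oxford University Press.

S. Mukherjee (2020). Degeneracy in sparse ERGMs with functions of degrees as sufficient statistics. *Bernoulli* 26.

M. E. J. Newman (2009). Random graphs with clustering. *Phys. Rev. Lett.* 103.

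X. X. Nguyen and H. Zessin (1979). Integral and differential characterizations of the Gibbs process. *Math. Nachr.* 88.

G. Reinert and N. Ross (2019). Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Ann. Appl. Probab.* 29.

C. Shriver (2023). Free energy, Gibbs measures, and Glauber dynamics for nearest-neighbor interactions. *Comm. Math. Phys.* 398.

T. A. B. Snijders, P. E. Pattison, G. L. Robins and M. S. Handcock (2006). New specifications for exponential random graph models. *Sociol. Methodol.* 36.

M. Weckbecker, W. Xu and G. Reinert (2022). On RKHS choices for assessing graph generators via kernel Stein statistics. arXiv:2210.05746.

W. Xu and G. Reinert (2021). A Stein goodness-of-fit test for exponential random graph models. *AISTATS*. arXiv:2103.00580.

J. Yang, V. Rao and J. Neville (2019). A Stein–Papangelou goodness-of-fit test for point processes. *AISTATS*.

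Large deviations and fluctuations in the sparse edge-two-star-triangle exponential random graph model (2026). arXiv:2612.21916.

---

# Supplementary Material

## A Proofs and Additional Lemmas

Constants $c$, $C$ and $O(\cdot)$ do not depend on $n$ or $x$. They may depend on the model, and on the radius and supremum norm of the local functions involved. Except in the use of Łojasiewicz's inequality, they are uniform for bounded $\beta$. We write $\varepsilon=\mathsf S(x)+n^{-\kappa}$.

By (1) and the Cauchy–Schwarz inequality, every local $g$ satisfies
$$|\mathsf r(x;g)|\le C\,\mathsf S(x).\tag{4}$$
A pair at distance more than two has $a_s=1$. So for every vertex $u$,
$$\sum_{v\ne u}|x_{uv}-q_{uv}|\le M:=D^2+\bar\lambda.\tag{5}$$
Thus $\sum_\sigma|\mathsf r(x;\mathbf 1_\sigma)|\le M$ at every depth. It follows that $\mathsf S$ is bounded, and that $\mathsf S(x_n)\to0$ if and only if $\mathsf r(x_n;g)\to0$ for every local $g$.

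### Proof of Proposition 1

We use conditional centring, as in Chatterjee (2007). For every function $F$,
$$\mathbb E_q[(X_s-q_s)F]=\mathbb E_q[q_s(1-q_s)\Delta_sF].\tag{6}$$
Fix $h$ and put $F_s=\sum_t(x_t-q_t)\mathbf 1\{[x,t]_h=[x,s]_h\}$. Then
$$n^2\sum_\sigma\mathsf r(x;\mathbf 1_\sigma)^2=\sum_s(x_s-q_s)F_s.$$

Changing $x_s$ affects the term $t$ of $F_s$ only if $t$ has an end within distance $h+L$ of $s$. There are at most $2D^{h+L+1}$ such vertices, so (5) gives $|\Delta_sF_s|\le4MD^{h+L+1}$. Also $\sum_s\mathbb Eq_s=\mathbb E|X|\le nD/2$. By (6), depth $h$ contributes at most $\omega_h\cdot2MD^{h+L+2}/n=2^{-h}C_0/n$. Summing over $h$ finishes the proof. $\square$

### Proof of Theorem 1

We first show that a graph with small gKSS is locally a cactus, and then that it nearly solves the cavity equation.

**Lemma A.1.** *Let $\tau=1$ and $s=uv$.*

1. *If $j_s=0$, then $a_s=1$.*
2. *Suppose that $w$ is the only common neighbour of $u$ and $v$. Then $a_s=0$ if $uw$ and $vw$ are both free in $x^{(s,0)}$, and $a_s\ge\kappa$ otherwise.*
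3. *Within distance $D$ of any edge $e$ with $j_e\ge2$, there is an edge $s$ with $j_s\ge1$ and $a_s\ge\kappa$.*

*Proof.* Compute all shared partner counts in $x^{(s,1)}$, and let $w$ run over the common neighbours of $u$ and $v$. Then
$$3a_s=3-\sum_{i<j_s}\theta^i-\sum_w\big(\theta^{j_{uw}-1}+\theta^{j_{vw}-1}\big).$$
This gives parts 1 and 2.

For part 3, start at $e$. Whenever a triangle on the current edge contains an edge with smaller $j$, move to that edge. This stops within $D$ moves. If it stops at $j_s=1$, the triangle on $s$ contains an edge with $j\ge2$, and part 2 applies.

Otherwise $j_s=j\ge2$, and all edges of the triangles on $s$ have at least $j$ shared partners. Hence
$$3a_s\ge b_j:=3-\sum_{i<j}\theta^i-2j\theta^{j-1}.$$
Now $b_2=2-5\theta$, and $b_{j+1}-b_j=\theta^{j-1}(2j-(2j+3)\theta)\ge0$ for $j\ge2$. $\square$

**Lemma A.2.** *For each $\ell$, the graph $x$ has $O(\varepsilon n)$ forbidden cycles of length at most $\ell$.*

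*Proof.* Let $g$ indicate the pairs $s$ with $a_s\ge\kappa$ whose ends are within distance $\ell$ in $x^{(s,0)}$. There are $O(n)$ such pairs, and each has $q_s=O(n^{-\kappa})$. By (4), only $O(\varepsilon n)$ of them are edges. Each edge lies on $O(1)$ cycles of bounded length, so this settles the case $\tau=0$.

Let $\tau=1$. By Lemma A.1, we have just shown that only $O(\varepsilon n)$ free edges lie on a cycle of length at most $\ell+1$, and that only $O(\varepsilon n)$ edges have $j\ge2$. It remains to count the forbidden cycles through an edge $s=uv$ of a triangle $uvw$ whose three edges all have $j=1$.

The symmetric difference of such a cycle and the triangle has even degrees and at most $\ell+1$ edges. It omits $s$ and contains $uw$ or $vw$. So the pair $s$ has the following property: in $x^{(s,0)}$ it has a unique common neighbour $w$, the edges $uw$ and $vw$ are free, and one of them lies on a cycle of length at most $\ell+1$.

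Let $g'$ indicate this property. A non-edge with $g'=1$ is next to a free edge of $x$ on a short cycle, so there are $O(\varepsilon n)$ such non-edges. When $g'=1$ we have $a_s=0$, and hence $1-q_s\ge c$. Since $x_s-q_s=x_s(1-q_s)-(1-x_s)q_s$, inequality (4) gives
$$c\sum_sx_sg'\le\sum_s(1-x_s)g'+Cn\,\mathsf S(x)=O(\varepsilon n).\qquad\square$$

Let $\lambda_2(G,G')$ and $\lambda_3(G,G',G'')$ be the weights, defined as $W_{ij}$ was, for joining the roots of disjoint graphs by an edge or by a triangle. For a law $\mu$ of $(G,o)$ and local $g$, put
$$P_2^\mu(g)=\mathbb E_\mu\sum_{v:\ ov\text{ free}}g(G_o,G_v),\qquad P_3^\mu(g)=\mathbb E_\mu\sum_{(v,w):\ ovw\text{ a triangle}}g(G_o,G_v,G_w),$$
$$V^\mu(g)=\mathbb E_\mu\sum_{(v,w):\ ov,\,ow\text{ distinct and free}}\lambda_{vw}\,g(G_o,G_v,G_w).$$
In each term, $G_y$ is the graph $G$ with the edges among the listed vertices removed, rooted at $y$.

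**Lemma A.3.** *For $\mu=\mu_x$ and local $g$ and $f$,*
$$P_2^\mu(g)=\mu^{\otimes2}(\lambda_2g)+O(\varepsilon),\qquad P_3^\mu(g)=\tau\,\mu^{\otimes3}(\lambda_3g)+O(\varepsilon),\tag{7}$$
$$\mu(f)=(\mathcal R\mu)(f)+O(\varepsilon).\tag{8}$$

*Proof.* By Lemma A.2 we may, at a cost $O(\varepsilon)$, discard all roots whose ball of a given radius is not a cactus. At the remaining roots the relevant neighbourhoods in $G_o,G_v,G_w$ are disjoint and non-adjacent, and together they determine the neighbourhood in $G$.

*Edges.* For $s=uv$ take
$$g^{(2)}(x,s)=\mathbf 1\{j_s=0\}\,\big(g(G_u,G_v)+g(G_v,G_u)\big).$$
When $j_s=0$ we have $q_s=\lambda_s/n+O(n^{-2})$. All but $O(n)$ pairs have distant ends, and for those $\lambda_s=\lambda_2$. Therefore
$$\mathsf r(x;g^{(2)})=P_2^\mu(g)-\mu^{\otimes2}(\lambda_2g)+O(1/n).\tag{9}$$
With (4), this gives the first identity in (7).

*Triangles.* For $\tau=0$, Lemma A.2 gives $P_3^\mu(g)=O(\varepsilon)$. Let $\tau=1$. For $s=vw$ with $j_s=1$, $a_s=0$ and common neighbour $o$, take
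$$g^{(3)}(x,s)=(1+\lambda_s)\big(g(G_o,G_v,G_w)+g(G_o,G_w,G_v)\big),$$
and let $g^{(3)}$ vanish on all other pairs. On its support, $(x_s-q_s)(1+\lambda_s)=x_s-(1-x_s)\lambda_s$. If $c_4$ is the number of four-cycles, then
$$\mathsf r(x;g^{(3)})=P_3^\mu(g)-V^\mu(g)+O(c_4/n).\tag{10}$$
Apply the edge identity to $V^\mu(g)$, first to remove $ow$ and then to remove $ov$. This produces three independent copies of $\mu$. The two new weights and $\lambda_{vw}$ are the weights for adding the three edges of a triangle in turn, so their product is $\lambda_3$. Thus
$$V^\mu(g)=\mu^{\otimes3}(\lambda_3g)+O(\varepsilon),\tag{11}$$
and the second identity in (7) follows.

*The root.* Suppose that the root of a cactus lies in exactly $i$ free edges and $j$ triangles. Removing them leaves $i+2j$ rooted graphs, which can be listed as arguments of $J_{ij}$ in $i!\,j!\,2^j$ ways. We claim that, for local $F$,
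$$\mathbb E_\mu\sum_{\text{listings}}F(G_1,\dots,G_{i+2j})=z(\mu)\,\tau^j\,\mu^{\otimes(i+2j)}(W_{ij}F)+O(\varepsilon),$$
where the sum is empty at all other roots.

The case $i=j=0$ is the definition of $z$. Otherwise, remove the last listed edge or triangle by (7). The graph left at the root is again integrated against $\mu$, so the induction hypothesis applies to it. The weights combine by $W_{ij}=W_{i-1,j}\lambda_2$ or $W_{ij}=W_{i,j-1}\lambda_3$. This proves the claim. Taking $F=f(J_{ij})/(i!\,j!\,2^j)$ and summing over $i,j$ gives (8). $\square$

**The inequality.** By Proposition 1 there are graphs $x_n$ with $\mathsf S(x_n)\to0$. By (8), each limit point of $\mu_{x_n}$ lies in $\mathcal M$. So $\mathcal M$ is non-empty, and it is compact because it is closed.

We use Łojasiewicz's inequality (Bochnak et al., 1998, Corollary 2.6.7): if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^\gamma$ for some $C$ and some $\gamma\in(0,1]$.

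Apply it on the simplex of laws of $L$-balls. Take $f_1(m)=\|m-(\mathcal Rm)_L\|$, and let $f_2$ be the distance to the solutions of (3). By (8), some $\mu\in\mathcal M$ has $d_L(\mu_x,\mu)\le C\varepsilon^\gamma$. For $h\ge L$, the map $\mu_h\mapsto(\mathcal R\mu)_{h+1}$ is polynomial and hence Lipschitz. So (8) also gives
$$d_{h+1}(\mu_x,\mu)\le C\varepsilon+C\,d_h(\mu_x,\mu).$$
Induction on $h$ proves the inequality, and with it the forward implication.

**The converse.** By compactness we may assume that $\mu_{x_n}\to\mu\in\mathcal M$. Then $x_n$ has $o(n)$ forbidden cycles of each length.

Insert $\mu=\mathcal R\mu$ in the definition of $P_2^\mu$. The choice of a free edge gives a factor $i$, and $W_{ij}=W_{i-1,j}\lambda_2$. Summing again with (2) gives $P_2^\mu(g)=\mu^{\otimes2}(\lambda_2g)$ exactly. In the same way, the factor $2j$ gives $P_3^\mu(g)=\tau\mu^{\otimes3}(\lambda_3g)$. The derivation of (11) now holds for $\mu$ without error. By (9) and (10), $\mathsf r(x_n;g^{(2)})\to0$ and $\mathsf r(x_n;g^{(3)})\to0$ for every local $g$.

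An arbitrary local function of a pair agrees with a sum of functions of these two forms, except on the following pairs.

* Pairs at bounded distance in $x^{(s,0)}$ with $a_s\ge\kappa$. Their $q_s$ sum to $O(n^{1-\kappa})$. By Lemma A.1, those which are edges lie on or next to a short forbidden cycle.
* Pairs with a common neighbour that lie near a short forbidden cycle. There are $o(n)$ of these, and they include all pairs with $j_s\ge2$.

Both classes contribute $o(1)$ to $\mathsf r$. Hence $\mathsf r(x_n;g)\to0$ for every local $g$, and so $\mathsf S(x_n)\to0$. $\square$

### Proof of Theorem 2

Write $\mathrm w(x)=n^{-\rho(x)}e^{U(x)}$. Let $Z_n(\mu,\delta)$ be the total weight of the graphs with $d_{L+1}(\mu_x,\mu)<\delta$.

**Lemma A.4.** *For $\mu\in\mathcal M$, both $\limsup_n n^{-1}\log Z_n(\mu,\delta)$ and $\liminf_n n^{-1}\log Z_n(\mu,\delta)$ tend to $\Psi(\mu)$ as $\delta\downarrow0$.*

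*Proof.* For $\tau=1$, call a graph *linear* if no edge lies in two triangles. Its *blocks* are its triangles and its free edges. For $\tau=0$, every graph is linear and its blocks are its edges. For a linear graph, $\rho=\sum_B(|B|-1)$, where $|B|$ is the number of vertices of the block $B$. The total weight of the linear graphs is at most
$$e^{Cn}(1+n^{-1})^{n^2}(1+n^{-2})^{n^3}=e^{O(n)}.\tag{12}$$

*Step 1: reduction to linear graphs.* Let $\tau=1$. While $x$ is not linear, delete an edge given by Lemma A.1(3). Each deletion multiplies the weight by at least $cn^\kappa$. Suppose that $r$ deletions lead to the linear graph $y$.

We can recover $x$ from $y$ as follows. Repeatedly take the first unexamined non-edge that has a common neighbour in the current graph, and add it if it belongs to $x$. This ends at $x$, because each deleted edge had a common neighbour when it was deleted. Every examined pair has a common neighbour in $x$, so at most $D^2n$ pairs are examined. Exactly $r$ are added. Hence at most $\binom{D^2n}{r}$ graphs $x$ lead to a given $(y,r)$.

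By (12), the graphs with $r\ge\delta n$ have total weight at most $e^{O(n)}n^{-\kappa\delta n}$, which is negligible. For the others, $d_{L+1}(\mu_x,\mu_y)\le C\delta$. Their weight exceeds that of the corresponding graphs $y$ by a factor at most $(1+Cn^{-\kappa})^{D^2n}=e^{o(n)}$. So it suffices to count linear graphs.

*Step 2: types.* The vertices and blocks of a linear graph form a bipartite incidence graph. Its universal cover describes a cactus, which we call the unfolding.

For an incidence $(v,B)$, let $\sigma(v,B)$ be the $L$-ball at $v$ in the unfolding with $B$ removed. Let $\eta(v,B)$ be the multiset of the $\sigma(v',B)$ over the other vertices $v'$ of $B$. We define three kinds of type:

* the type of an incidence is $(\sigma,\eta)$;
* the type $\chi$ of a vertex is the multiset of its $\eta$'s, which is the same as its unfolded $(L+1)$-ball;
* the type $b$ of a block is the multiset of its $\sigma$'s.

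The type of a vertex determines the types of its incidences, and the same holds for a block. Let $nP(\chi)$, $nQ(b)$ and $nI(\sigma,\eta)$ be the type counts. Call $(P,Q)$ *balanced* if $P$ and $Q$ give the same $I$. For a multiset $b$, let $b!$ be the product of the factorials of its multiplicities.

Given balanced counts, a *configuration* assigns vertex types to $[n]$ and takes $nQ(b)$ labelled blocks of each type $b$. It then matches the labelled half-incidences of the vertices to those of the blocks, respecting types. There are $n!\prod(nI)!/\prod(nP)!$ configurations. Put
$$\Gamma=\prod_\chi(\chi!)^{nP(\chi)}\prod_b(nQ(b))!\,(b!)^{nQ(b)},\qquad A=\frac{n!\,\prod(nI)!}{\Gamma\,\prod(nP)!}.$$

In any configuration, the assigned types are the true types of the unfolding. Indeed, if the assigned and true $\sigma$'s agree to radius $h<L$, the matching forces them to agree to radius $h+1$. Consequently each incidence multigraph with unlabelled blocks comes from at most $\Gamma$ configurations. Each linear graph with the given counts comes from exactly $\Gamma$. So there are at most $A$ such graphs.

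Since $\rho=n(\sum I-\sum Q)$, Stirling's formula gives
$$\frac1n\log(An^{-\rho})=-\frac\rho n-\sum P\log(P\,\chi!)+\sum I\log I-\sum Q\log(Q\,b!)+O\Big(\frac{\log n}n\Big).\tag{13}$$

*Step 3: the types of $\mu$.* Let $m=\mu_L$. Put $\nu(\eta)=\prod_{\sigma\in\eta}m(\sigma)/\eta!$, for $\eta$ of size one, or of size two when $\tau=1$. Write $W(\chi)$ and $\lambda(b)$ for the weights $W_{ij}$ and $\lambda_{|b|}$, which the types determine. By (2) and the exact form of (7), the vertex and incidence densities of $\mu$ are
$$P(\chi)=\frac{z\,W(\chi)}{\chi!}\prod_{\eta\in\chi}\nu(\eta),\qquad I(\sigma,\eta)=\lambda(\{\sigma\}\cup\eta)\,m(\sigma)\,\nu(\eta).$$
They are balanced with $Q(b)=\lambda(b)\prod_{\sigma\in b}m(\sigma)/b!$. On substitution in (13), the terms in $\log m$ and $\log\nu$ cancel. What remains is $\Psi(\mu)-u$, where
$$u=\sum_\chi P(\chi)\log W(\chi)-\sum_bQ(b)(|b|-1)\log\lambda(b).$$

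*Step 4: lower bound.* Balance is a homogeneous linear system with integer coefficients. Its rational solutions are therefore dense among the solutions with a given support. After scaling and adding isolated vertices, we get balanced integer counts on $n$ vertices whose densities converge to $(P,Q)$ and have the same support.

Every incidence type that occurs does so at least $cn$ times. In a uniform configuration there are $O(n^{2r})$ possible cycles of length $2r$, each present with probability $O(n^{-2r})$. So at least half of the configurations have at most $C$ incidence cycles of length at most $8L$, double incidences included.

Delete the blocks on these cycles. The result is a linear graph whose $(L+1)$-balls equal their unfoldings. Only $O(1)$ types have changed, and $\rho$ has changed by $O(1)$. Each resulting graph comes from at most $n^{O(1)}\Gamma$ configurations. We thus obtain at least $An^{-O(1)}$ graphs with $d_{L+1}(\mu_x,\mu)\to0$.

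In such a graph, take a copy of some $H_l$ and the blocks that contain its edges. These blocks form a finite cactus, so the number of their vertices minus $\sum_B(|B|-1)$ equals one. The copy contributes $\beta_l$ to $\log W$ at exactly these vertices, and to $\log\lambda$ at exactly these blocks. Summing over all copies gives $U(x)/n\to u$. With (13) and Step 3, this proves the lower bound.

*Step 5: upper bound.* Let $y$ be linear with $d_{L+1}(\mu_y,\mu)\le C\delta$. A ball that is a cactus equals its unfolding, so the type densities of $y$ are within $O(\delta)$ of those of $\mu$. Also $U(y)/n$ is a linear function of $(\mu_y)_L$, so by Step 4 it is within $O(\delta)$ of $u$. There are polynomially many vectors of counts, and the main term of (13) is continuous. This proves the upper bound. $\square$

**Parts 1 and 2.** Lemma A.4 gives $\liminf n^{-1}\log Z_n\ge\psi$. For $\delta'>0$, cover $\mathcal M$ by finitely many open $d_{L+1}$-balls, each of weight at most $e^{n(\psi+\delta')}$ for large $n$. By Proposition 1 and Theorem 1, their union has probability tending to one. Hence $\limsup n^{-1}\log Z_n\le\psi+\delta'$.

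On the compact set $\{\mu\in\mathcal M:d(\mu,\mathcal M^*)\ge\delta\}$, the maximum of $\Psi$ is less than $\psi$. By Lemma A.4, this set has an open neighbourhood of exponentially small probability. So $d(\mu_X,\mathcal M^*)\to0$ in probability. Since $\Psi$ is continuous near $\mathcal M$, we get $\Psi(\mu_X)\to\psi$, which is part 2.

**Part 3.** Take $L\ge R$, large enough for the whole family. The function $\psi(\phi)$ is convex, being a limit of log partition functions. For $\mu\in\mathcal M^*$, Lemma A.4 gives $\psi(\phi')\ge\psi(\phi)+\mu(\phi'-\phi)$. So $\mu_R$ is a subgradient, and it is unique for almost every $\phi$. It remains to show that $\mu_R$ determines $\mu\in\mathcal M$.

Suppose that a rooted graph $G$ is joined by a block to other graphs, whose $(R-1)$-balls form the multiset $\eta$. The terms of $U$ at the vertices of $G$ change by an amount $\Delta(G,\eta)$. We set $\Delta=-\infty$ if the degree bound fails at the root of $G$. Define the laws
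$$\Lambda(dG\mid\sigma,\eta)\propto e^{\Delta(G,\eta)}\,\mathbf 1\{[G]_{R-1}=\sigma\}\,\mu(dG).$$
Once the $(R-1)$-balls of their arguments are given, the weights $W_{ij}$, $\lambda_2$ and $\lambda_3$ factorise into such terms. This has two consequences.

First, by (2), the graphs hanging from the root are independent given the $R$-ball of the root, and their laws are of the form $\Lambda$. So $\mu_R$ and the $h$-ball marginals of the laws $\Lambda$ determine $\mu_{h+1}$.

Second, by the exact form of (7), $\Lambda(\cdot\mid\sigma,\eta)$ is the conditional law of $G_o$ under $P_2^\mu$ or $P_3^\mu$, given $(\sigma,\eta)$. So $\mu_{h+1}$ determines the $(h+1)$-ball marginals of the laws $\Lambda$ that occur.

The $(R-1)$-ball marginals of these laws are point masses. Induction on $h$ now determines $\mu$. $\square$

### Proof of Theorem 3

**Part 1.** We have $\mathsf S_{\hat\beta}\le\mathsf S_\beta$. Apply Proposition 1 and Markov's inequality.

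**Part 2.** Suppose that graphs $x_n$ at distance at least $\delta$ are accepted for infinitely many $n$. Along a subsequence, $\hat\beta\to\beta\in\Theta$ and $\mu_{x_n}\to\mu$. Estimate (8) is uniform on $\Theta$, and $\mathcal R$ is continuous in $\beta$. Hence $\mu\in\mathcal M_\beta$, a contradiction.

**Part 3.** Choose $L$ to cover all motifs of both the null and the alternative. By Proposition 1, $\mathsf S_{\beta_n}(X)=O_P(n^{-1/2})$. Taking $f=1$ in (8) gives $z(\mu_X)\ge c$ with probability tending to one.

Every finite rooted cactus with an edge is $J_{ij}$ of smaller ones. By (8) and induction, with probability tending to one, each cactus on at most $L$ vertices occurs at least $cn$ times as a component of $X$. We work on this event.

Let $T$ be such a cactus, let $e$ be an edge of $T$, and put $\sigma=[T,e]_L$. If $e$ is free, then $a=1$ and at least $cn^2$ pairs have type $\sigma$. If $e$ lies in a triangle, then $a=0$ and at least $cn$ pairs have type $\sigma$. On these pairs, $\log\lambda$ is the linear form $\ell_\sigma(\beta)=U(T)-U(T-e)$. In both cases, for all $\beta\in\Theta$,
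$$|\mathsf r_\beta(X;\mathbf 1_\sigma)-\mathsf r_{\beta_n}(X;\mathbf 1_\sigma)|\ge c\,|\ell_\sigma(\beta-\beta_n)|.$$

The forms $\ell_\sigma$ involve only cactus coordinates, and they have no common non-trivial zero on those coordinates. Indeed, if $H_l$ has the fewest edges among the cactus motifs with $v_l\ne0$, then $T=H_l$ gives $\ell_\sigma(v)=v_l$. The triangle inequality in (1) now yields
$$\mathsf S_\beta(X)+\mathsf S_{\beta_n}(X)\ge c\,|\beta-\beta_n|_*\qquad\text{for all }\beta\in\Theta.$$
Both claims follow on taking $\beta=\hat\beta$.

**Part 4.** Put $h=\delta n^{-1/2}$, and let $e_l$ be the $l$th unit vector. The symmetrised relative entropy between $q_\beta$ and $q_{\beta+he_l}$ equals $h(\mathbb E_{\beta+he_l}t_l-\mathbb E_\beta t_l)$. Sum this over $\lfloor c/h\rfloor$ consecutive steps inside the ball. The sum telescopes, and $0\le t_l\le Cn$. So one step has symmetrised relative entropy at most $Ch^2n=C\delta^2$. Pinsker's inequality gives the claim.

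**Part 5.** Choose $\eta>0$ such that $\Psi<\psi-\eta$ on the compact set $\{\mu\in\mathcal M:d(\mu,\mathcal M^*)\ge\delta\}$. The level follows from part 1 and Theorem 2. Any limit point of accepted graphs lies in $\mathcal M$ and has $\Psi\ge\psi-\eta$. It is therefore at distance less than $\delta$ from $\mathcal M^*$. $\square$

### Proof of Theorem 4

The operator $\mathcal L=\sum_s\mathcal T^{(s)}$ generates the process $X_t$ in which each pair is re-sampled at rate one. We have
$$\mathsf S^\circ(x)^2=\sum_h\omega_h^2\sum_\sigma\big(\mathcal L\mu_x(\mathbf 1_\sigma)\big)^2,$$
where $\sigma$ runs over the $h$-balls. By (5), the inner sum is $O(D^{2h})$. So $\mathsf S^\circ(x_n)\to0$ if and only if $\mathcal L\mu_{x_n}(f)\to0$ for every local $f$.

Now $\mathcal L\mu_x(f)=-\mathsf r(x;g)$ for the local function $g=\Delta_s\sum_vf(x,v)$. Hence Theorem 1 gives the "if" direction.

Suppose now that $\mathsf S^\circ(x_n)\to0$, and pass to a subsequence with $\mu_{x_n}\to\mu$. We show that the dynamics preserves $\mu$, and then that it produces no local entropy. The relative entropy of a fixed starting graph can be of order $n\log n$, which is too large for this argument. Step 3 reduces it to order $n$.

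*Step 1: $\mu$ is carried by trees.* Let $c_\ell$ be the number of $\ell$-cycles. Since $q_s\le\bar\lambda/n$, we have $\mathcal Lc_\ell=-\ell c_\ell+O(1)$. Hence $c_\ell(x_n)=o(n)$. Also $\mathbb Ec_\ell(X_t)\le\mathbb Ec_\ell(X_0)+O(1)$ for any initial law.

*Step 2: if $\mu_{X_0}\to\mu$ in probability, then $\mu_{X_t}\to\mu$ in probability for every fixed $t$.* For a tree $F$ with maximum degree at most $D$, let $p_F(x)$ be the number of embeddings of $F$ in $x$, divided by $n$. Extend $p_F$ multiplicatively to forests, and linearly to formal combinations of forests. If $|F|$ is the number of vertices of $F$, then $0\le p_F\le D^{|F|}$.

We claim that there is a linear map $\partial$ on combinations of forests such that
$$|\mathcal Lp_F-p_{\partial F}|\le\frac{C_F}n\Big(1+\sum_{\ell\le C_F}c_\ell\Big).\tag{14}$$
Moreover, the coefficients of $\partial F$ have absolute sum at most $C|F|$, and its forests have at most $|F|+C$ vertices, with $C$ independent of $F$.

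To see this, let $F$ be a tree. Deletions contribute $-p_F$ for each edge of $F$. Additions contribute one term for each edge $e$ of $F$: the normalised number of embeddings of the two components of $F-e$, weighted by $\lambda_2$ at the ends of $e$.

On trees, $\lambda_2$ is a fixed finite combination of products of two rooted embedding counts. This is because those counts form a triangular basis for the functions of the $L$-ball. Away from short cycles, one of these rooted trees can overlap a component of $F-e$ in only a bounded number of ways, and each union is again a tree. This defines $\partial F$ for trees.

Extend $\partial$ to forests by the product rule. The jumps of each factor are $O(1/n)$ and the total jump rate is $O(n)$, so $\mathcal L$ obeys the product rule up to $O(1/n)$. This proves the claim. Iterating it gives
$$\sup_x|p_{\partial^rF}(x)|\le C_F\,C^r\,r!\,.\tag{15}$$

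By hypothesis and (14), $p_{\partial F}(\mu)=0$ for all trees, and hence for all forests. The functions $t\mapsto\mathbb Ep_F(X_t)$ are Lipschitz uniformly in $n$. Let $u_F$ be their limits along any subsequence on which they all converge. By (14) and Step 1, $u_F'=u_{\partial F}$.

All derivatives of $u_F$ therefore vanish at zero. By (15), $u_F$ is analytic on $[0,\infty)$, so it is constant. Applying this to $F$ and to two disjoint copies of $F$ shows that $p_F(X_t)\to p_F(\mu)$ in $L^2$. Tree counts, together with the absence of short cycles, determine the local limit. This completes Step 2.

*Step 3: a starting law with relative entropy $O(n)$.* Start the process from $x_n$. By Step 2 there are times $t_n\to\infty$ such that $\mu_{X_{t_n}}\to\mu$ in probability. Let $Y_n$ be $X_{t_n}$ with all edges that were never re-sampled deleted. The expected number of deleted edges is at most $Dne^{-t_n}$, so $\mu_{Y_n}\to\mu$ in probability.

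Drive the updates by independent uniform variables. A pair can be an edge of $Y_n$ only if the variable used at its last update is at most $\bar\lambda/n$. Hence, using (12) and $|U|\le Cn$,
$$\mathbb P(Y_n=y)\le(\bar\lambda/n)^{|y|}\le e^{Cn}q(y).$$
So the law of $Y_n$ has relative entropy at most $Cn$ with respect to $q$.

*Step 4: entropy production.* Restart the process from $Y_n$, and let $f_t$ be the density of $X_t$ with respect to $q$. Put
$$\mathcal E_t=\sum_s\mathbb E_q\big[q_s(1-q_s)(\Delta_s\sqrt{f_t})^2\big].$$
The relative entropy decreases at rate $\sum_s\mathbb E_q[q_s(1-q_s)\Delta_sf_t\,\Delta_s\log f_t]$, which is at least $4\mathcal E_t$. Therefore $\int_0^\infty\mathcal E_t\,dt\le Cn$.

For local $g$, identity (6) and the Cauchy–Schwarz inequality give
$$n^2\big(\mathbb E\,\mathsf r(X_t;g)\big)^2=\Big(\sum_s\mathbb E_q[q_s(1-q_s)\,g\,\Delta_sf_t]\Big)^2\le2\|g\|_\infty^2\,\mathcal E_t\sum_s\mathbb E\big[(X_t)_s+q_s(X_t)\big]\le Cn\,\mathcal E_t .$$
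Thus $\int_0^T(\mathbb E\,\mathsf r(X_t;g))^2dt\le C$, with $C$ independent of $T$ and $n$.

Up to $O(1/n)$, the residual $\mathsf r(x;g)$ is a fixed quadratic polynomial in the ball frequencies of $x$. By Step 2, $\mathbb E\,\mathsf r(X_t;g)$ and $\mathsf r(x_n;g)$ therefore have the same limit $r_\infty$, for every $t$. Bounded convergence gives $Tr_\infty^2\le C$ for all $T$, so $r_\infty=0$.

This holds for every local $g$. Hence $\mathsf S(x_n)\to0$, and Theorem 1 gives $\mu\in\mathcal M$. $\square$
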